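# CONTINUITY OF THE PONTRYAGIN DIFFERENCE AND TWO KINDS OF TANGENT APPROXIMATION OF AN INCLUSION

Claude

*Autonomous unpublished manuscript*

Sách [1] derives the support principle from a theory in which a set-valued mapping $T$ is approximated by a mapping $t$ in two different ways. The first requires a value of $t$ to lie in a small neighborhood of a rescaled value of $T$. The second uses the Pontryagin difference [2] and requires a small translate of the value of $t$ to lie in the rescaled value exactly. For closed convex-valued $T$ the second property implies the first [1, Remark 2.1]. We ask when the converse holds. All the examples of tangent approximations in [1] have the form $t(x)=\ell(x)+N$, and for these the question becomes geometric: *for which $N$ does every closed convex set that nearly contains $N$ contain a nearby translate of $N$?* Equivalently, for which $N$ is the Pontryagin difference $B\mapsto B\mathbin{\underline{*}}N$ uniformly continuous?

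The continuity theorems for this difference that we know give sufficient conditions. They assume that the difference has interior points, where Rådström's cancellation argument applies [3, 4], or they concern special compact sets in finite dimensions [5]. We impose no condition on the closed convex set $B$ and obtain a criterion in terms of $N$ and its recession cone $R$.

In finite dimensions, $N$ must be a translate of $R$, or $R$ must have interior points. In an arbitrary Banach space we treat sums of a weakly compact convex set and a closed convex cone. The criterion (§3) compares two cardinals: the number of points needed to generate $N$ up to a small translation, and the least size of a bounded set with no upper bound in the order defined by $R$. It yields a third class of sets, absent in finite dimensions. In §4 we determine when the difference by such a sum is Lipschitz in Hilbert space, and give an example with exact Hölder exponent $4/5$. We also show that the criterion is necessary for all closed convex sets only in finite dimensions, and for all closed sums of a bounded set and a cone only in reflexive spaces. We do not classify the remaining sets. In §5 we characterize the locally convex spaces in which the converse holds for all cones, with a metrizable parameter space. Among metrizable spaces these are exactly the normable ones.

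## §1. NOTATIONS AND DEFINITIONS

Except in §5, $Y$ is a real Banach space with closed unit ball $U$, and $N\subset Y$ is non-empty, closed and convex. We write:

$A\mathbin{\underline{*}}B=\{y: y+B\subset A\}$: the Pontryagin difference, with the order of arguments used in formula (2.2) of [1].

$R=N\mathbin{\underline{*}}N$: the recession cone of $N$.

$R^-=\{\varphi\in Y^*:\varphi\le 0\text{ on }R\}$.

$c(\varphi)=\sup\{\varphi(y):y\in N\}$, and $P=\{\varphi\in Y^*:c(\varphi)<\infty\}$.

$\operatorname{co}F$, $|F|$: the convex hull and the cardinality of $F$.

The distance from a point or a non-empty set to the empty set is infinite.

Let $X$ be a topological vector space, $x_0\in X$, $D,E\subset X$, and let $g:X\times(0,\infty)\times X\to X$ be given. The basic example is $g_1(x_0,\varepsilon,x)=x_0+\varepsilon x$. Let $T:D\to 2^Y$ have convex values and a graph closed in $D\times Y$. Put $t(x)=\ell(x)+N$, where $\ell:E\to Y$ is continuous.

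A *scale* is a positive function $f$ on an interval $(0,a)$. A relation involving $(\varepsilon,x)$ holds *near* $\hat x$ if there are $\delta>0$ and a neighborhood $V_X$ of zero such that it holds whenever $0<\varepsilon<\delta$ and $x\in g(x_0,\varepsilon,\hat x+V_X)\cap D$.

**Definition 1.1** (see [1]). The pair $(E,t)$ is a *$g$-tangent approximation* of $(D,T)$ with scale $f$ if, for every $\hat x\in E$ and every neighborhood $V$ of $0\in Y$,
$$t(\hat x)\subset T(x)/f(\varepsilon)+V\quad\text{near }\hat x.\tag{1.1}$$
It is a *$(g,\underline{*})$-tangent approximation* if, instead,
$$\big[\,T(x)/f(\varepsilon)\mathbin{\underline{*}}t(\hat x)\,\big]\cap V\ne\emptyset\quad\text{near }\hat x.\tag{1.2}$$

**Remark 1.1.** Condition (1.2) is Definition 2.1 of [1] with the auxiliary mapping $Q$ equal to the whole difference. The convexity, closedness and uniform continuity required there are automatic for our $T$ and $t$. We depart from [1] only in allowing $Q$ to be empty at pairs $(\varepsilon,x)$ not covered by (1.2). Condition (1.1) gives no information about distant pairs.

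**Definition 1.2.** Put
$$\omega(\delta)=\sup\{\operatorname{dist}(0,B\mathbin{\underline{*}}N):\ B\text{ closed and convex},\ N\subset B+\delta U\}.$$
The set $N$ is *stable* if $\omega(\delta)\to0$ as $\delta\to+0$.

Every $B$ occurring here satisfies
$$B+R\subset B,\tag{1.3}$$
because a functional bounded above on $B$ belongs to $P\subset R^-$.

**Definition 1.3.** A vector $v$ is an *upper bound* of $W\subset Y$ if $v-w\in R$ for all $w\in W$. Let $\lambda(R)$ be the least cardinality of a norm-bounded set having no upper bound. There is no such set exactly when $\operatorname{int}R\neq\emptyset$. In that case $\lambda(R)$ is regarded as larger than every cardinal.

A pair $\{w,w'\}$ has an upper bound if and only if $w-w'\in R-R$. Thus $\lambda(R)=2$ when $R-R\ne Y$. Otherwise all finite sets have upper bounds.

**Definition 1.4.** The set $N$ is *decomposable* if $N=K+R$ with $K$ convex and weakly compact. For $\varphi\in R^-$ with $\|\varphi\|\le1$, the set
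$$\{y\in K:\varphi(y)\ge c(\varphi)-\gamma\}$$
is then called a *slice of depth* $\gamma$.

## §2. REDUCTION TO A PROPERTY OF THE SET $N$

As in [1], $T$ is lower semi-continuous if, for every $\hat x$ and every neighborhood $V$ of zero, $T(\hat x)\subset T(x)+V$ for all $x$ close to $\hat x$.

**Theorem 2.1.** *The following conditions are equivalent.*

(a) *$N$ is stable.*

(b) *The mapping $B\mapsto B\mathbin{\underline{*}}N$ is uniformly continuous, in the Hausdorff distance, on the non-empty closed convex sets.*

(c) *If $T$ is a lower semi-continuous mapping of a metric space with closed convex values, and $y_0+N\subset T(x_0)$, then on a neighborhood of $x_0$ there is a continuous $\sigma$ with $\sigma(x_0)=y_0$ and $\sigma(x)+N\subset T(x)$.*

(d) *Every $g$-tangent approximation of the form $\ell+N$ is a $(g,\underline{*})$-tangent approximation with the same scale.*

*If $Y$ is reflexive or $N$ is decomposable, the words "with the same scale" can be omitted.*

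**Proof.** If $B,B'$ are closed and convex, $B\subset B'+\delta U$ and $\omega(\delta)<\eta$, then
$$B\mathbin{\underline{*}}N\subset(B'\mathbin{\underline{*}}N)+\eta U.$$
Indeed, $y+N\subset B$ gives $N\subset B'-y+\delta U$. Hence (a) implies (b). It also implies that the mapping $x\mapsto T(x)\mathbin{\underline{*}}N$ in (c) has an open domain and is lower semi-continuous there. So (c) follows from Michael's selection theorem [6]. For (d), apply Definition 1.2 to $B=T(x)/f(\varepsilon)-\ell(\hat x)$.

Now let $N$ be unstable. There are $\eta>0$ and closed convex sets $B_j$ with
$$N\subset B_j+U/j,\qquad \operatorname{dist}(0,B_j\mathbin{\underline{*}}N)>\eta.\tag{2.1}$$
Intersecting $B_j$ with the closure of $N+U/j$, we may assume that $B_j\to N$ in the Hausdorff distance. Thus (b) fails, and (c) fails for $T(0)=N$, $T(1/j)=B_j$.

To disprove (d), put $\rho_j=j/(j+1)$ if $N$ is decomposable and $\rho_j=1$ otherwise. In both cases $\rho_jB_j\to N$. Since $N\ne Y$, there are $\varphi\in P$ and $e\in Y$ with $\varphi(e)=1$. Take $X=\mathbb R^3$, $x_0=0$, $g=g_1$, and
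$$E=\{(1,\xi,0):\xi\in\mathbb R\},\qquad \ell(1,\xi,0)=\xi e,$$
$$D=\{4^{-i}(1,\xi,1/j): i,j\ge1,\ \xi\in\mathbb R\},\qquad T\big(4^{-i}(1,\xi,1/j)\big)=4^{-i}(\xi e+\rho_jB_j).$$
Then (1.1) holds for the scale equal to $4^{-i}$ on $[4^{-i}/2,\,2\cdot4^{-i})$.

Suppose (1.2) holds with a scale $f_1$, and put $\theta_i=4^if_1(4^{-i})$. For each $\xi$ and all large $i,j$ there is $v$ such that
$$\|v\|\le\eta/2,\qquad \theta_i(\xi e+N+v)\subset\xi e+\rho_jB_j.\tag{2.2}$$
Applying $\varphi$ gives $\theta_i(\xi-C)\le\xi+C$ for large $i$, with $C$ independent of $\xi$. Letting $\xi\to\pm\infty$, we obtain $\theta_i\to1$. Now set $\xi=0$.

If $N$ is decomposable, choose $j$ and then $i$ so large that $\theta=\theta_i/\rho_j$ exceeds $1$ and is close to $1$. For a fixed $y\in N$,
$$N+(\theta-1)y+\theta v\subset\theta(N+v)\subset B_j,$$
contrary to (2.1). Otherwise $\rho_j=1$, and (2.2) contradicts (2.1) directly when the scales coincide. If $Y$ is reflexive, it does so for any scale: fix a large $j$ and take a weak cluster point of the vectors $v$ as $i\to\infty$. The Theorem is proved.

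## §3. A CRITERION FOR STABILITY

Consider the following condition.

**(S)** For every $\eta>0$ there are $F\subset N$ and $v\in Y$ such that
$$|F|<\lambda(R),\qquad\|v\|\le\eta,\qquad N+v\subset\overline{\operatorname{co}F+R}.$$

**Theorem 3.1.** *Condition* (S) *implies that $N$ is stable. Conversely, a stable set satisfies* (S) *if it is decomposable or if $\dim Y<\infty$.*

**Proof.** We use Lemmas 3.1–3.5, which are proved at the end of this section.

*1. Sufficiency.* Take $F,v$ from (S), and let $N\subset B+\delta U$ with $B$ closed and convex. For $y\in F$ choose $u(y)\in\delta U$ with $y+u(y)\in B$. By Lemma 3.1 these vectors have an upper bound $v'$ with $\|v'\|\le L\delta$, where $L$ depends only on $R$ and $|F|$. By (1.3), $F+v'\subset B$, and hence $N+v+v'\subset B$. Thus
$$\omega(\delta)\le\|v\|+L\delta,\tag{3.1}$$
and $N$ is stable.

From now on let $N$ be stable. If $\operatorname{int}R\ne\emptyset$, then (S) holds with $F=N$. So assume $\operatorname{int}R=\emptyset$.

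*2. Let $\dim Y<\infty$.* We show that $N$ is a translate of $R$, so that (S) holds with $|F|=1$. If $c$ is additive on $P$, there is $a\in Y$ with $c(\varphi)=\varphi(a)$ on $P$, and then $N=a+R$. Otherwise Lemma 3.2 shows that $N$ has interior points. After a translation, $rU\subset N$ for some $r>0$.

Choose $\psi\in Y^*$ vanishing on $R$, and $e\in Y$, with $\|\psi\|=\|e\|=\psi(e)=1$. Let $\varphi_0$ lie in the relative interior of $P$. Since $\overline P=R^-$, the functionals $\varphi_\pm=\tau\varphi_0\pm\psi$ belong to $P$ for all $\tau>0$. Fix $0<\delta\le r/8$, and take $\tau$ so small that $\tau\|\varphi_0\|\le1/2$ and $2\tau c(\varphi_0)\le r/4$. Then $c(\varphi_\pm)\ge r/2$. Put
$$B=\{y:\ \varphi_+(y)\le c(\varphi_+)-\delta/2,\ \ \varphi_-(y)\le c(\varphi_-)-\delta/2\}.$$
If $y\in N$ violates the first inequality, then $\varphi_+(y)>0$. Hence $\varphi_-(y)\le r/4$, and $y-\delta e\in B$. The other case is symmetric, so $N\subset B+\delta U$. But $N+v\subset B$ forces $\varphi_\pm(v)\le-\delta/2$, whence $2\tau\varphi_0(v)\le-\delta$. As $\tau$ is arbitrarily small, $\omega(\delta)=\infty$. This contradicts stability.

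*3. Let $N=K+R$ be decomposable and $R-R\ne Y$.* By Lemma 3.3, $N-N\subset R-R$. By Lemma 3.2, $c$ is therefore additive on $P=R^-$. So the weakly compact sets $\{y\in K:\varphi(y)=c(\varphi)\}$, $\varphi\in R^-$, have the finite intersection property. If $y$ is a common point, then $N=y+R$.

*4. Let $N=K+R$ be decomposable and $R-R=Y$.* Now $\lambda=\lambda(R)$ is an infinite cardinal. It suffices to find, for every $\gamma>0$, a set $F\subset K$ with $|F|<\lambda$ such that all points of $K$ are within $2\gamma$ of $\operatorname{co}F+R$. Stability, applied to $B=\overline{\operatorname{co}F+R}$, then gives (S).

Suppose this fails for some $\gamma$. Lemma 3.4 provides slices $S_\alpha$, $\alpha<\lambda$, of depth $\gamma$, defined by functionals $\varphi_\alpha$, such that each point lies in only finitely many of them.

If $\lambda=\aleph_0$, we make the slices disjoint. Apply Lemma 3.5 to $h_n=\varphi_n-c(\varphi_n)$ on $K$ with the weak topology. Each resulting function $p_k$ differs by a constant from an element of $R^-$ of norm at most $1$. For large $k$, the slice of depth $\gamma'/2$ defined by that element lies in $\{p_k\ge-\gamma'\}$. Changing the functionals and $\gamma$, we may thus assume that the $S_\alpha$ are pairwise disjoint.

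Let $L$ be the constant of Lemma 3.1(b), for $\kappa=2$ if $\lambda=\aleph_0$ and for $\kappa=\aleph_0$ if $\lambda>\aleph_0$. Choose $\delta>0$ with $\omega(\delta)<\gamma/2$, and put $s=\delta/L$. In both cases Lemma 3.3 applies, with $\eta=\gamma/2$, to every family $(w_\alpha)$ in $sU$.

Let $y_\alpha\in K$ maximize $\varphi_\alpha$. By compactness there is $\bar y\in K$ each weak neighborhood of which contains $y_\alpha$ for $\lambda$ indices $\alpha$. By Mazur's theorem, $\bar y$ remains in the closed convex hull of the $y_\alpha$ when fewer than $\lambda$ indices are deleted. Transfinite induction therefore gives pairwise disjoint finite sets of indices $J_\beta$, $\beta<\lambda$, with
$$\operatorname{dist}\big(\bar y,\operatorname{co}\{y_\alpha:\alpha\in J_\beta\}\big)<s/4.$$

Let $(w'_\beta)_{\beta<\lambda}$ be any family in $U$. Put $w_\alpha=sw'_\beta$ for $\alpha\in J_\beta$, and $w_\alpha=0$ for the other indices. Lemma 3.3 gives $v$ with $\|v\|\le\gamma/2$ and $y_\alpha+v-a-w_\alpha/2\in R$ for all $\alpha$. Taking convex combinations over $J_\beta$, we find
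$$\operatorname{dist}\Big(\frac2s(\bar y+v-a)-w'_\beta,\ R\Big)<\frac12\qquad(\beta<\lambda).$$
The norm of $\frac2s(\bar y+v-a)$ is bounded independently of the family. Lemma 3.1 now gives $\lambda<\lambda(R)$, a contradiction. The Theorem is proved.

**Corollary 3.1.** *If $\dim Y<\infty$, then $N$ is stable if and only if it is a translate of $R$ or $\operatorname{int}R\neq\emptyset$.*

This is contained in steps 1 and 2.

**Corollary 3.2.** *Let $Y$ be separable or reflexive, and let $N$ be decomposable. Then $N$ is stable if and only if one of the following holds:*

1. *$N$ is a translate of $R$.*
2. *$\operatorname{int}R\ne\emptyset$.*
3. *$R-R=Y$, and there are arbitrarily small vectors $v$ such that $N+v\subset\operatorname{co}F+R$ for some finite $F\subset N$.*

**Proof.** In view of step 3, we need only show that $\lambda(R)>\aleph_0$ implies that $U$ has an upper bound. In the separable case, take an upper bound of a countable dense subset of $U$. In the reflexive case, finite subsets of $U$ have uniformly bounded upper bounds by Lemma 3.1, and weak compactness applies.

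**Example 3.1.** Let $R$ be the positive cone of $\ell^p$, $1\le p<\infty$. It has no interior points. Let $K$ be a closed convex subset of $\{y:|y_i|\le b_i\}$, where $b\in\ell^p$. Then $K+R$ is stable. Indeed, let $F\subset K$ be a finite set approximating the first $n$ coordinates of every point of $K$ to within $\eta$. Condition 3 holds with $v_i=\eta$ for $i\le n$ and $v_i=2b_i$ for $i>n$. This vector is small if $n$ is large and then $\eta$ is small.

We turn to the lemmas. The first is the usual open mapping argument for generating cones (cf. [7]).

**Lemma 3.1.** *For a cardinal $\kappa\ge1$ the following are equivalent.*

(a) *$\kappa<\lambda(R)$.*

(b) *For some $L>0$, every $W\subset U$ with $|W|\le\kappa$ has an upper bound in $LU$.*

(c) *For some $L>0$ and every such $W$ there is $v\in LU$ with $\operatorname{dist}(v-w,R)<1/2$ for all $w\in W$.*

**Proof.** Clearly (b) implies (a). Assume (a). In the Banach space of bounded families indexed by $\kappa$, those having an upper bound in $U$ form an absorbing convex set. Its closure is a neighborhood of zero by Baire's theorem, which gives (c).

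Assume (c). Write $v_0-w=r-w'$ with $r\in R$ and $\|w'\|<1/2$. Apply (c), rescaled, to the vectors $w'$, and continue. We obtain $v_j$ with $\|v_j\|\le2^{-j}L$. Since $R$ is closed, $\sum v_j$ is an upper bound of $W$. This proves (b).

**Lemma 3.2.** *If $N$ is stable and $c$ is not additive on $P$, then the linear span of $N-N$ is $Y$.*

**Proof.** Choose $\varphi_1,\varphi_2\in P$ of norm at most $1$, and $\gamma>0$, with
$$c(\varphi_1+\varphi_2)<c(\varphi_1)+c(\varphi_2)-2\gamma.$$
Take $0<\delta\le\gamma/9$ with $\omega(\delta)<\gamma/9$, and any $w\in\delta U$. Let $B$ consist of the points $z+\tau w$ with $z\in N$, $\tau\in[0,1]$ and
$$\varphi_1(z)\le c(\varphi_1)-(1-\tau)\gamma,\qquad\varphi_2(z)\le c(\varphi_2)-\tau\gamma.$$
This set is closed and convex. Every $z\in N$ satisfies both inequalities with $\tau=0$ or with $\tau=1$, so $N\subset B+\delta U$. Hence $N+v\subset B$ for some $v$ with $\|v\|\le\gamma/9$.

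Choose $y_i\in N$ with $\varphi_i(y_i)\ge c(\varphi_i)-\gamma/9$, and write $y_i+v=z_i+\tau_iw$ as in the definition of $B$. Then $\varphi_i(z_i)\ge c(\varphi_i)-\gamma/3$, so $\tau_1\ge2/3$ and $\tau_2\le1/3$. The identity $(\tau_1-\tau_2)w=(y_1-y_2)-(z_1-z_2)$ proves the Lemma.

**Lemma 3.3.** *Let $N=K+R$ be decomposable and stable. Then $N\subset a+R$ for some $a\in Y$.*

*Further, let $S_\alpha$ be slices of depth $\gamma$ defined by $\varphi_\alpha$, let $y_\alpha\in K$ maximize $\varphi_\alpha$, and let $\omega(\delta)<\eta\le\gamma/2$. Suppose that vectors $w_\alpha$ are such that, for each $y\in K$, the set $\{0\}\cup\{w_\alpha:y\in S_\alpha\}$ has an upper bound $u(y)\in\delta U$. Then there is $v\in\eta U$ with*
$$y_\alpha+v-a-w_\alpha/2\in R\quad\text{for all }\alpha.\tag{3.2}$$

**Proof.** For small $s>0$, stability gives $N+v_0\subset(1-s)K+R$ with some $v_0$. Thus $s\,c(\varphi)\le-\varphi(v_0)$ on $R^-$, and we can take $a=-v_0/s$.

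Let $B$ be the closure of $\operatorname{co}\{y+u(y):y\in K\}+R$. Then $B\subset N\subset B+\delta U$, so $N+v\subset B$ for some $v\in\eta U$. Put $z_\alpha=y_\alpha+v-a$, which lies in $R$. By the bipolar theorem, it suffices to prove that $\chi(z_\alpha)\le\chi(w_\alpha)/2$ for all $\chi\in R^-$.

This is clear if $\chi(w_\alpha)\ge0$. Otherwise rescale $\chi$ so that $\chi(w_\alpha)=-\gamma$. For $y\in K$ we have $\chi(y)\le\chi(a)$ and $u(y)\in R$. Moreover, either $\varphi_\alpha(y)<c(\varphi_\alpha)-\gamma$, or $y\in S_\alpha$ and $\chi(u(y))\le-\gamma$. Consequently
$$\varphi_\alpha+\chi\le c(\varphi_\alpha)+\chi(a)-\gamma\quad\text{on }B.$$
At the point $y_\alpha+v$ this gives $\chi(z_\alpha)\le-\gamma-\varphi_\alpha(v)\le-\gamma/2$, as required.

The next proof uses the idea of Grothendieck's double limit criterion [8].

**Lemma 3.4.** *Let $N=K+R$ be decomposable, $\lambda$ an infinite cardinal, and $\gamma>0$. Suppose that for every $F\subset K$ with $|F|<\lambda$ some point of $K$ is at distance greater than $2\gamma$ from $\operatorname{co}F+R$. Then there are slices $S_\alpha$, $\alpha<\lambda$, of depth $\gamma$ such that each point lies in only finitely many of them.*

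**Proof.** Suppose $S_\beta$ is defined for $\beta<\alpha$. For each finite $I\subset\alpha$ with $K\cap\bigcap_{\beta\in I}S_\beta\ne\emptyset$, fix a point $z_I$ of this intersection, retaining all earlier choices. These points form a set $F_\alpha$ with $|F_\alpha|<\lambda$. Separation gives $\varphi_\alpha\in R^-$ of norm $1$ with
$$\varphi_\alpha\le c(\varphi_\alpha)-2\gamma\quad\text{on }F_\alpha.\tag{3.3}$$
Let $S_\alpha$ be its slice of depth $\gamma$.

Suppose some point lies in $S_{\alpha_1},S_{\alpha_2},\dots$, where $\alpha_1<\alpha_2<\cdots$. Put $z_j=z_{\{\alpha_1,\dots,\alpha_j\}}$. A weak cluster point $z$ of this sequence lies in every $S_{\alpha_i}$. By Mazur's theorem, its distance from $\operatorname{co}\{z_1,\dots,z_j\}$ is less than $\gamma$ for some $j$. But then (3.3) gives $z\notin S_{\alpha_{j+1}}$, a contradiction.

The last lemma is a one-sided analogue, for convex combinations, of a theorem of Odell and Schlumprecht [9]: a space with a basis contains $\ell^1$ if all spreading models of its normalized block bases are 1-equivalent to the unit vector basis of $\ell^1$. That theorem suggested the statement and the use of repeated averaging. We give a direct proof.

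**Lemma 3.5.** *Let $h_n$ be continuous functions on a compact space $K$ with $\max h_n=0$, and let $\gamma>0$. Suppose that at each point $h_n\le-\gamma$ for all large $n$. Then there are $\gamma'>0$ and convex combinations $p_k$ of the $h_n$ such that $\max p_k\to0$ and the sets $\{p_k\ge-\gamma'\}$ are pairwise disjoint.*

**Proof.** Replacing $K$ by its image under $(h_1,h_2,\dots)$, we may assume it metrizable. Say that $(q_k)$ is *derived* from $(p_k)$ if $q_k\in\operatorname{co}\{p_n:n\ge k\}$ for all $k$. This relation is transitive. Call $(p_k)$ *good* if it is derived from $(h_k)$ and $\max p_k\to0$. Subsequences of good sequences are good.

Suppose the Lemma is false. Then, for every $\eta>0$, every tail of a good sequence contains two terms whose mean has maximum at least $-\eta$. So the means of suitable successive disjoint pairs again form a good sequence. Repeating this $j$ times, we obtain:

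(A) For all $j$ and $\eta>0$, every good sequence has $2^j$ terms, with distinct indices, whose mean has maximum at least $-\eta$.

Call a closed set $M\subset K$ *negligible* if from every good sequence one can derive a good sequence $(q_k)$ with
$$\limsup_k\ \sup_Mq_k\le-\gamma.\tag{3.4}$$
Property (3.4) passes to derived sequences. Let $G$ be the union of the interiors of all negligible sets. It is already the union of the interiors of countably many of them, say $M_1,M_2,\dots$.

Starting from a good sequence, derive good sequences successively for $M_1,M_2,\dots$. From the $k$-th one choose a term $q_k$, of index at least $k$, such that $\max q_k\ge-1/k$ and $q_k\le-\gamma+1/k$ on $M_1\cup\dots\cup M_k$. This proves:

(B) From every good sequence one can derive a good sequence satisfying (3.4) for all compact $M\subset G$.

In particular $G\ne K$. Apply Baire's theorem to $K\setminus G$. It gives a point $y_0\notin G$, a closed neighborhood $M$ of $y_0$ in $K$, and an index $m$ such that $h_n\le-\gamma$ on $M\setminus G$ for all $n\ge m$. We show that $M$ is negligible, which contradicts $y_0\notin G$.

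Given a good sequence, derive $(q_k)$ from it as in (B). For $0<\eta<\gamma$ and $k\ge m$, the sets
$$\{y\in M:q_k(y)\ge\eta-\gamma\}$$
are compact subsets of $G$. By (B), each is disjoint from all sufficiently late ones. Hence they are pairwise disjoint along a subsequence, which may start as late as we wish.

Apply (A) to this subsequence. The resulting mean has maximum at least $-\eta$. At a point of $M$, at most one of its terms exceeds $\eta-\gamma$, and that term is non-positive. So the mean is at most $(1-2^{-j})(\eta-\gamma)$ on $M$. Letting $\eta\to0$ while $j$ and the starting index tend to infinity, we obtain a good derived sequence satisfying (3.4). The Lemma is proved.

## §4. THE MODULUS OF CONTINUITY AND THE SCOPE OF THE CRITERION

By (3.1), $\omega(\delta)=O(\delta)$ in cases 1 and 2 of Corollary 3.2. The third class behaves differently.

**Theorem 4.1.** *Let $Y$ be a Hilbert space and $N$ decomposable. Then $\omega(\delta)=O(\delta)$ as $\delta\to0$ if and only if $N$ is a translate of $R$, or $\operatorname{int}R\ne\emptyset$, or $R-R=Y$ and $N=\operatorname{co}F+R$ with $F$ finite.*

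**Proof.** Sufficiency is (3.1) with $v=0$. For necessity, Corollary 3.2 lets us assume that $R-R=Y$ and $\operatorname{int}R=\emptyset$. Let $L$ be the constant of Lemma 3.1(b) for $\kappa=2$. Using only the stability of $N$, we first prove that if $K$ has $n$ disjoint slices of depth $\gamma$, then
$$\omega(\delta)\ge\min\Big\{\frac\gamma2,\ \frac{\delta\sqrt n}{2L}\Big\}.\tag{4.1}$$

For every finite $Z\subset Y$ and $\tau>0$ there is a unit $\chi\in R^-$ with $|\chi|\le\tau$ on $Z$. Otherwise an upper bound $b$ of $\pm Z/\tau$ would satisfy $\chi(b)\le-\|\chi\|$ on $R^-$, giving $b+U\subset R$. Identify $Y^*$ with $Y$. In the notation of Lemma 3.3, we can therefore choose unit vectors $\chi_1,\dots,\chi_n\in R^-$ with
$$|\chi_\alpha(y_\alpha-a)|\le\tau,\qquad|\langle\chi_\alpha,\chi_\beta\rangle|\le\tau\quad(\alpha\ne\beta).$$
Suppose $\omega(\delta)<\eta\le\gamma/2$, and take $w_\alpha=-\delta\chi_\alpha/L$. By (3.2), $\chi_\alpha(v)\le\tau-\delta/(2L)$. Summation gives
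$$n\Big(\frac{\delta}{2L}-\tau\Big)\le\eta\sqrt{n+n^2\tau}.$$
Letting $\tau\to0$ and then $\eta\to\omega(\delta)$ proves (4.1).

Call the sets $K_\varphi=\{y\in K:\varphi(y)=c(\varphi)\}$, $\varphi\in R^-$, *faces*. By weak compactness, finitely many disjoint faces lie in disjoint slices of some positive depth. If $\omega(\delta)=O(\delta)$, then (4.1) bounds the number of pairwise disjoint faces. Let $K_1,\dots,K_n$ be a disjoint family of largest size.

A non-empty intersection $K_\varphi\cap K_\psi$ is the face $K_{\varphi+\psi}$. By maximality, any two faces inside $K_i$ intersect. Hence all faces inside $K_i$ have a common point $z_i$. Every face meets some $K_i$, and so contains $z_i$. Thus $c(\varphi)=\max_i\varphi(z_i)$ on $R^-$, which means that $N=\operatorname{co}\{z_1,\dots,z_n\}+R$.

**Example 4.1.** Let $R$ be the positive cone of $\ell^2$, and $K$ the unit disc in the plane of the first two coordinates. For $N=K+R$,
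$$\omega(\delta)\asymp\delta^{4/5}\qquad(\delta\to0).$$
Indeed, the vertices of an inscribed regular $n$-gon satisfy (S) with $\|v\|=O(n^{-2})$. Any $n$ vectors of $U$ have an upper bound of norm at most $\sqrt n$. So (3.1) gives $\omega(\delta)\le O(n^{-2})+\delta\sqrt n$. On the other hand, the third quadrant of the circle yields $n$ disjoint slices of depth comparable to $n^{-2}$, and (4.1) applies. Take $n\asymp\delta^{-2/5}$ in both estimates.

The next theorem shows that the restrictions in Theorem 3.1 are needed.

**Theorem 4.2.** (a) *All stable subsets of $Y$ satisfy* (S) *if and only if $\dim Y<\infty$.*

(b) *All stable sets of the form $\overline{K+R}$, with $K$ bounded and convex, satisfy* (S) *if and only if $Y$ is reflexive.*

**Proof.** Both "if" assertions follow from Theorem 3.1. Let $\dim Y=\infty$, and write $Y=Y_0\oplus\mathbb Re\oplus\mathbb Re'$ with $Y_0$ closed. There are $x_m\in Y_0$ and a bounded sequence $\varphi_n\in Y_0^*$ with
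$$\varphi_n(x_m)=1\quad(n\le m),\qquad\varphi_n(x_m)=0\quad(n>m).$$
To obtain them, take partial sums of the vectors of a biorthogonal system with normalized functionals. By a theorem of James [10], in a non-reflexive space such sequences exist with $(x_m)$ bounded as well.

Extend $\varphi_n$ by $\varphi_n(e)=-1$, $\varphi_n(e')=0$. Put $H=Y_0\oplus\mathbb Re$ and
$$N=\{y\in H:\ \sup_n\varphi_n(y)\le1,\ \ \limsup_n\varphi_n(y)\le0\}.$$
This set is closed and convex, and $R=\{y\in H:\sup_n\varphi_n(y)\le0\}$. The sets $x_m+R$ increase with $m$ and lie in $N$. Their union contains $y+\eta e$ for all $y\in N$ and $\eta>0$, so it is dense in $N$. Thus $N=\overline{K+R}$ with $K=\operatorname{co}\{x_m\}$.

Let $N\subset B+\delta U$ with $B$ closed and convex. Choose $u_m\in H$ and $s_m\in\mathbb R$ such that $x_m+u_m+s_me'\in B$ and $\|u_m+s_me'\|\le\delta$. With a constant $C$ independent of $B$ and $\delta$, we have $|s_m|\le C\delta$ and $C\delta e-u_m\in R$. By (1.3),
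$$x_m+R+C\delta e+s_ke'\subset B\qquad(k\ge m).$$
For a cluster point $s$ of $(s_k)$ we obtain $N+C\delta e+se'\subset B$. So $N$ is stable.

However, $\lambda(R)=2$, because $R\subset H$. If $N+v\subset y+R$ with $y\in N$, then $1+\varphi_n(v)\le\varphi_n(y)$ for all $n$. Hence $\|v\|\sup_n\|\varphi_n\|\ge1$, and (S) fails. The Theorem is proved.

## §5. LOCALLY CONVEX SPACES

The definitions of [1] do not require a norm. Without one, even cones need not satisfy condition (d) of Theorem 2.1. The spaces in which they do are also those in which lower semi-continuity preserves interior points; compare the norm assumption in [1, Example 2.6].

**Theorem 5.1.** *For a Hausdorff locally convex space $Y$ the following are equivalent.*

(a) *For every sequence in $Y^*$ there is a neighborhood of zero on which infinitely many of its terms are bounded, not necessarily uniformly.*

(b) *If $X$ is metrizable and $N$ is a closed convex cone, then every $g$-tangent approximation of the form $\ell+N$ is a $(g,\underline{*})$-tangent approximation.*

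(c) *If $T$ is a lower semi-continuous mapping of a metric space whose values are convex subsets of $Y$ with interior points, then $\{x:0\in\operatorname{int}T(x)\}$ is open.*

*A metrizable $Y$ has these properties if and only if it is normable.*

**Proof.** Assume (a), and suppose that (1.1) holds but (1.2) fails, with the same scale, for some $\hat x$ and $V$. A countable base in $X$ gives closed convex sets $B_j=T(x_j)/f(\varepsilon_j)-\ell(\hat x)$ with two properties: $(B_j\mathbin{\underline{*}}N)\cap V=\emptyset$, and for every neighborhood $V'$ of zero, $N\subset B_j+V'$ for all large $j$.

Since $0\in N$, for large $j$ there is $v_j\in B_j\cap V$. As $v_j+N\not\subset B_j$, separation gives $\varphi_j\in Y^*$ that is bounded above on $B_j$ and positive somewhere on $N$. It is then unbounded above on the cone $N$. Consequently, for every $V'$, all but finitely many $\varphi_j$ are unbounded on $V'$. This contradicts (a), so (b) holds.

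Next suppose that $0\in\operatorname{int}T(\hat x)$, $x_j\to\hat x$ and $0\notin\operatorname{int}T(x_j)$. Choose $\varphi_j\ne0$ non-positive on $T(x_j)$. By (a), infinitely many $\varphi_j$ are bounded on some balanced neighborhood $V\subset T(\hat x)$. For large $j$ we have $V\subset T(x_j)+V/2$, and hence $\sup_V\varphi_j\le\frac12\sup_V\varphi_j$. This is impossible when the supremum is finite and positive. So (c) holds.

If (a) fails, there are $\varphi_j\neq0$ of which only finitely many are bounded on any given neighborhood $V$ of zero. The half-spaces $B_j=\{\varphi_j\le0\}$ then satisfy $B_j+V=Y$ for large $j$. Put $T(1/j)=B_j$ and $T(0)=Y$. This mapping violates (c). It also violates (b), with $X=\mathbb R$, $x_0=0$, $g=g_1$, $E=\{1\}$, $\ell=0$ and $N=Y$.

Normable spaces clearly satisfy (a). Let $Y$ be metrizable and not normable, with a decreasing base $(V_j)$ of neighborhoods of zero. No $V_j$ is bounded, so by Mackey's theorem none is weakly bounded. Choosing $\varphi_j$ unbounded on $V_j$, we obtain a sequence violating (a). The Theorem is proved.

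**Remark 5.1.** Condition (a) does not imply normability in general. In a (DF)-space, for every sequence of neighborhoods of zero there is a neighborhood absorbed by each of them [11]. Hence all (DF)-spaces satisfy (a)–(c), among them the space of tempered distributions.
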